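# Capacity Bounded Differential Privacy Composes by a Hybrid Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity bounded differential privacy, due to Chaudhuri, Imola and Machanavajjhala, protects against adversaries drawn from a given function class. Its central property is that privacy parameters add under sequential composition, and the known proof rests on an infinite-dimensional minimax duality. We give a short, self-contained proof of the full theorem, for KL and for every Rényi order above one. A line separating two convex sets in the plane turns a Rényi guarantee into an inequality $\mathbb E_P[g]\le a\|g\|_Q+b$, and such inequalities compose as $(\epsilon,\delta)$ guarantees do. We also give direct proofs of parallel composition, the Pinsker-like inequality and the generalization bound, the last two with better constants, and we correct two statements of the original paper.

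## 1 Introduction

A privacy definition is of little use unless it accounts for repeated releases from the same data. Differential privacy [8] and Rényi differential privacy [11] both do so in a simple way: the parameters add. Chaudhuri, Imola and Machanavajjhala [7] introduced a relaxation in which the adversary must choose its test from a class $\mathcal H$, and showed that the parameters still add [7, Theorem 4]. We take this sequential composition theorem as the main result of their paper.

The only earlier proof that we know is the one in [7]. It starts from the identity

$$\mathcal D_f^{\mathcal H}(P,Q)=\inf_{P'}\Big\{\mathcal D_f(P',Q)+\sup_{h\in\mathcal H}\big(\mathbb E_P[h]-\mathbb E_{P'}[h]\big)\Big\},\tag{1}$$

which expresses a restricted divergence through unrestricted ones. It applies (1) to each release and to the pair, and then uses the product rule for the unrestricted divergence. Most of the difficulty lies in (1). Liu and Chaudhuri [10] obtain it from the Fenchel–Moreau theorem and Ky Fan's minimax theorem, working with finitely additive measures. Related dualities appear in [9] and, later, in [3].

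We show that (1) is not needed. For the unrestricted Rényi divergence, Hölder's inequality bounds $\mathbb E_P[g]$ by a multiple of a norm of $g$ under $Q$; this is the probability preservation property of [11, Proposition 10]. Our observation is that a *restricted* guarantee is equivalent to such a bound with an additive term. The Rényi objective depends on a test only through two numbers, its mean and its norm, so the equivalence can be proved in the plane. Composition then follows by changing one release at a time, as in the usual argument for $(\epsilon,\delta)$-differential privacy [8] and the classical tensorization of norm inequalities [2].

The proof uses separation of convex sets in $\mathbb R^2$, Fubini's theorem, and the inequalities of Jensen, Young and Minkowski. It involves no auxiliary distributions, densities or unrestricted divergences.

We then remove (1) from the other places where [7] uses it: parallel composition, and the Pinsker-like inequality behind its generalization theorem. Two results of [7] cannot be proved as printed. The generalization theorem omits a hypothesis that its proof uses, and the Matrix Mechanism bound fails for orders above two. For each we give a counterexample and prove a corrected statement. The composition proof is independent of this material.

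## 2 Preliminaries

### 2.1 Privacy

Two datasets are *neighbors* if they differ in one person's value; this relation is symmetric. For a randomized mechanism $A$, we write $A(D)$ for its output distribution on $D$. As in [7], the combined release $(A,B)$ is non-adaptive and uses independent randomness, so its output distribution is $A(D)\otimes B(D)$.

### 2.2 Divergences and their Variational Forms

Let $f$ be convex, with Fenchel conjugate $f^*$, and let $\mathcal H$ be a class of measurable real functions. The restricted $f$-divergence is

$$\mathcal D_f^{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}\ \mathbb E_P[h]-\mathbb E_Q[f^*(h)].\tag{2}$$

The supremum runs over the *admissible* $h$, those for which both integrands are integrable. We call $\mathcal H$ *translation invariant* if it is closed under adding constants.

**KL.** For $f(t)=t\log t$ we have $f^*(s)=e^{s-1}$, and we denote (2) by $\mathrm{KL}^{\mathcal H}$. The best constant to add to $h$ is $1-\log\mathbb E_Q[e^h]$. For translation invariant $\mathcal H$, this gives the familiar Donsker–Varadhan form (see [3]):

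$$\mathrm{KL}^{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}\ \mathbb E_P[h]-\log\mathbb E_Q[e^h].\tag{3}$$

**Rényi.** For $\alpha>1$, take $f(t)=(|t|^\alpha-1)/(\alpha^2-\alpha)$. The restricted Rényi divergence of [7] is

$$\mathcal D_{R,\alpha}^{\mathcal H}=\tfrac1{\alpha-1}\log\big(1+\alpha(\alpha-1)\mathcal D_f^{\mathcal H}\big),$$

read as $-\infty$ if the argument of the logarithm is not positive. Throughout, we put

$$\beta=\frac{\alpha}{\alpha-1},\qquad \|g\|_Q=\big(\mathbb E_Q|g|^\beta\big)^{1/\beta}.$$

Young's inequality says that for $a,r\ge0$,

$$\alpha ar-(\alpha-1)r^\beta\le a^\alpha,\qquad\text{with equality when } r=a^{\alpha-1}.\tag{4}$$

Hence $\alpha(\alpha-1)f^*(s)=1+(\alpha-1)|(\alpha-1)s|^\beta$. Substituting $g=(\alpha-1)h$ in (2), we see that $\mathcal D_{R,\alpha}^{\mathcal H}(P,Q)\le\epsilon$ if and only if

$$\alpha\,\mathbb E_P[g]-(\alpha-1)\|g\|_Q^\beta\le e^{(\alpha-1)\epsilon}\quad\text{for all admissible } g\in(\alpha-1)\mathcal H.\tag{5}$$

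## 3 Capacity Bounded Differential Privacy

**Definition 1** ([7]). Let $\Gamma$ be the KL divergence or a Rényi divergence. A mechanism $A$ is *$(\mathcal H,\Gamma)$-capacity bounded private with parameter $\epsilon$* if $\Gamma^{\mathcal H}(A(D),A(D'))\le\epsilon$ for all neighbors $D,D'$.

We abbreviate this to *$(\mathcal H,\Gamma)$-private*. Our one tool restates condition (5) with a multiplicative and an additive constant.

**Lemma 1.** *Let $\mathcal G\subseteq L^1(P)\cap L^\beta(Q)$ be a convex class containing every constant function, and let $R\in\mathbb R$. The following are equivalent.*

*(i) Every $g\in\mathcal G$ satisfies $\alpha\,\mathbb E_P[g]-(\alpha-1)\|g\|_Q^\beta\le R$.*

*(ii) There are $a\ge1$ and $b\ge0$ with $a^\alpha+\alpha b\le R$ such that every $g\in\mathcal G$ satisfies*

$$\mathbb E_P[g]\le a\|g\|_Q+b.$$

The numbers $a$ and $b$ play the roles of $e^\epsilon$ and $\delta$ in approximate differential privacy. The proof is in Appendix A.

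## 4 Properties

We now state the two composition theorems, which are also proved in Appendix A. Given classes $\mathcal H_1,\mathcal H_2$ on the output spaces of $A$ and $B$, the adversaries against the pair form the class

$$\mathcal H=\{(x,y)\mapsto h_1(x)+h_2(y)\ :\ h_1\in\mathcal H_1,\ h_2\in\mathcal H_2\}.$$

In both theorems, $\Gamma$ is the KL divergence or the Rényi divergence of any order $\alpha>1$.

**Sequential Composition.** The first result is [7, Theorem 4], with the same hypotheses and conclusion.

**Theorem 1.** *Suppose that each of $\mathcal H_1,\mathcal H_2$ is convex, is translation invariant, and contains a constant function. If $A$ is $(\mathcal H_1,\Gamma)$-private with parameter $\epsilon_1$ and $B$ is $(\mathcal H_2,\Gamma)$-private with parameter $\epsilon_2$, then $(A,B)$ is $(\mathcal H,\Gamma)$-private with parameter $\epsilon_1+\epsilon_2$.*

The idea is that the pairs $(a_1,b_1)$ and $(a_2,b_2)$ of Lemma 1 compose to $(a_1a_2,\ a_1b_2+b_1)$, and the cost $a^\alpha+\alpha b$ is submultiplicative under this operation.

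Avoiding (1) also closes a gap. That identity is proved in [10] for bounded functions, and for $f$ equal to $+\infty$ on the negative axis. The linear classes of [7] are unbounded, and for the Rényi generator $f$ of [7] the identity can fail. For example, take $\alpha=2$, let $Q$ be uniform on $\{-1,0,1\}$, let $P$ be the point mass at $1$, and let $\mathcal H$ be the affine functions. The left side of (1) is $3/4$, while the right side forces $P'=P$ and equals $1$. Our proof allows unbounded functions and works with either convention for $f$.

**Parallel Composition.** The second result is [7, Theorem 3], without its convexity assumption.

**Theorem 2.** *Suppose that $\mathcal H_1,\mathcal H_2$ are translation invariant, that $A$ is $(\mathcal H_1,\Gamma)$-private with parameter $\epsilon_1$, and that $B$ is $(\mathcal H_2,\Gamma)$-private with parameter $\epsilon_2$. For disjoint datasets $D_1,D_2$, the release $(A(D_1),B(D_2))$ is $(\mathcal H,\Gamma)$-private with parameter $\max(\epsilon_1,\epsilon_2)$.*

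## 5 Privacy Mechanisms

Condition (5) also gives a quick analysis of noise addition against the class $lin$ of affine functions.

**Matrix Mechanism.** The input is a vector of counts $x$, and neighbors differ by one in a single coordinate. Given a query matrix $W$ and a nonzero strategy matrix $T$ with $s$ rows, the mechanism releases

$$WT^\dagger\big(Tx+\|T\|_1Z/\epsilon\big).$$

Here $T^\dagger$ is the pseudoinverse, $\|T\|_1$ is the largest $\ell_1$ norm of a column, and $Z$ has $s$ independent standard Laplace coordinates. Theorem 5 of [7] asserts the parameter $\frac1{\alpha-1}\log(1+2^{s(\alpha-1)}\epsilon^\alpha)$. For $\alpha\le2$ this holds even without the factor $2^{s(\alpha-1)}$, but for $\alpha>2$ it is false in general.

**Theorem 3.** *The Matrix Mechanism is $(lin,\mathcal D_{R,\alpha})$-private with parameter $\frac{\alpha}{\alpha-1}\log(1+\epsilon)$ for every $\alpha>1$, and with parameter $\frac1{\alpha-1}\log(1+\epsilon^\alpha)$ for $1<\alpha\le2$. If $\alpha\ge2$ and $T=W=(1)$, then every valid parameter is at least $\frac1{\alpha-1}\log(1+\alpha\epsilon^2/4)$.*

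For $\alpha>2$ and small $\epsilon$, the lower bound exceeds the asserted parameter; $\alpha=3$, $\epsilon=0.1$ is an example. The proof is in Appendix B.

## 6 Algorithmic Generalization

**Problem Setting.** A mechanism $M$ receives a sample $S=(x_1,\dots,x_n)$ of independent draws from a distribution $\mu$ on $\mathcal X$. It returns a query $q_S:\mathcal X\to[0,1]$ from a class $\mathcal Q$. Each point $x$ defines a test $h_x(q)=q(x)$ on the output.

**Our Result.** Privacy against mixtures of these tests and a constant limits overfitting.

**Theorem 4.** *Let $\mathcal H$ be a convex class containing the constant $1$ and every $h_x$. If $M$ is $(\mathcal H,\mathrm{KL})$-private with parameter $\epsilon$, then for every $\mu$,*

$$\Big|\,\mathbb E_{S,M}\Big[\frac1n\sum_{i=1}^nq_S(x_i)-\mathbb E_{x\sim\mu}[q_S(x)]\Big]\Big|\le\sqrt{2\epsilon}.$$

Theorem 6 of [7] has the bound $8\sqrt\epsilon$. Its statement asks only that $\mathcal H$ contain every $h_x$, and Appendix C shows that this is not enough. Its proof invokes [7, Theorem 7], whose hypotheses imply our two extra conditions.

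**Proof Ingredient: The Pinsker-like Inequality.** Write $\mathrm{IPM}^{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}|\mathbb E_P[h]-\mathbb E_Q[h]|$.

**Theorem 5.** *Let $\mathcal H$ be convex and contain the constant $1$. If $w\ge1$ and $h\in\mathcal H$ takes values in $[1-w,1]$, then for all $P,Q$,*

$$\mathbb E_P[h]-\mathbb E_Q[h]\le w\sqrt{2\,\mathrm{KL}^{\mathcal H}(P,Q)}.$$

*In particular, if $\mathcal H$ also has range $[-1,1]$ and is closed under negation, then $\mathrm{IPM}^{\mathcal H}\le\sqrt{8\,\mathrm{KL}^{\mathcal H}}$.*

Theorem 7 of [7] gives $8\sqrt{\mathrm{KL}^{\mathcal H}}$ for convex classes that are closed under negation, have range $[-1,1]$ and are translation invariant. Read literally, the last two conditions conflict. One may allow only shifts that preserve the range, or impose the range only up to a shift. On either reading the class contains $0=\frac12h+\frac12(-h)$, and hence $1$. Since shifts do not change $\mathbb E_P[h]-\mathbb E_Q[h]$, Theorem 5 covers both readings.

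The proof, in Appendix C, evaluates (2) at a single function. Rescaling one test is the standard route to Pinsker-type bounds for unrestricted divergences; see [4], [5, §4.10] and [1]. Here we shrink the test toward the constant $1$, which keeps it in the class and lets a Taylor bound replace Hoeffding's lemma.

## 7 Conclusion

The composition and generalization theory of capacity bounded privacy can be developed from test functions alone. The key is that, for a convex class containing the constants, a restricted Rényi guarantee is equivalent to an affine bound on a test's mean in terms of its norm. Like [7], we treat only non-adaptive composition. It would be interesting to know for which adaptive releases and classes the same hybrid argument applies.

## A Composition

*Proof (of Lemma 1).* Statement (ii) implies (i) by (4). Conversely, assume (i), and consider the subsets of $\mathbb R^2$

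$$C=\{(r,\mathbb E_P[g]) : g\in\mathcal G,\ r\ge\|g\|_Q\},\qquad U=\{(r,m):\alpha m>R+(\alpha-1)|r|^\beta\}.$$

The set $C$ is convex because $\mathcal G$ and the norm are convex, and $U$ is the region above a convex graph. By (i) they are disjoint, so a line separates them. Since $U$ contains an upward ray over every $r$, this line is not vertical and $U$ lies above it. Writing the line as $m=ar+b$, we get

$$\mathbb E_P[g]\le a\|g\|_Q+b\quad(g\in\mathcal G),\qquad\quad \alpha(ar+b)\le R+(\alpha-1)|r|^\beta\quad(r\in\mathbb R).$$

On constant functions, the first inequality gives $c\le ac+b$ for all $c\ge0$, so $b\ge0$ and $a\ge1$. At $r=a^{\alpha-1}$, the second gives $a^\alpha+\alpha b\le R$. ∎

For the next two proofs, fix a pair of neighbors. Let $P_1,Q_1$ be the corresponding output distributions of $A$, and $P_2,Q_2$ those of $B$. Put $P=P_1\otimes P_2$ and $Q=Q_1\otimes Q_2$. If $u(x)+v(y)$ is admissible for $(P,Q)$, then $u$ is admissible for $(P_1,Q_1)$ and $v$ for $(P_2,Q_2)$. This follows from Fubini's theorem, since adding a constant affects neither integrability condition.

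*Proof (of Theorem 1).* For KL, independence splits the objective in (3). For admissible $u\in\mathcal H_1$ and $v\in\mathcal H_2$,

$$\mathbb E_P[u+v]-\log\mathbb E_Q[e^{u+v}]=\big(\mathbb E_{P_1}[u]-\log\mathbb E_{Q_1}[e^u]\big)+\big(\mathbb E_{P_2}[v]-\log\mathbb E_{Q_2}[e^v]\big)\le\epsilon_1+\epsilon_2.$$

For Rényi, let $\mathcal G_i$ consist of the members of $(\alpha-1)\mathcal H_i$ that lie in $L^1(P_i)\cap L^\beta(Q_i)$. This class is convex and translation invariant, and it contains every constant. By (5), Lemma 1 applies with $R=e^{(\alpha-1)\epsilon_i}$. Let $a_i\ge1$ and $b_i\ge0$ be the constants it provides.

Take $g(x,y)=u(x)+v(y)$ with $u\in\mathcal G_1$ and $v\in\mathcal G_2$, and define

$$N(x)=\|g(x,\cdot)\|_{Q_2},\qquad k(x)=u(x)+\max\{\mathbb E_{P_2}[v],\ \mathbb E_{Q_2}[v]\}.$$

By translation invariance, $k\in\mathcal G_1$ and $g(x,\cdot)\in\mathcal G_2$ for every $x$. The bound for $B$ and Jensen's inequality give, respectively,

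$$u(x)+\mathbb E_{P_2}[v]\le a_2N(x)+b_2,\qquad \big|u(x)+\mathbb E_{Q_2}[v]\big|\le N(x).$$

Thus $-N\le k\le a_2N+b_2$, and so $|k|\le a_2N+b_2$. Therefore

$$\mathbb E_P[g]\ \le\ \mathbb E_{P_1}[k]\ \le\ a_1\|k\|_{Q_1}+b_1\ \le\ a_1a_2\|g\|_Q+a_1b_2+b_1.$$

The first step is the definition of $k$, and the second is the bound for $A$. The third uses Minkowski's inequality and $\|N\|_{Q_1}=\|g\|_Q$. Finally,

$$\begin{aligned}
\alpha\,\mathbb E_P[g]-(\alpha-1)\|g\|_Q^\beta&\le(a_1a_2)^\alpha+\alpha(a_1b_2+b_1)\\
&\le(a_1^\alpha+\alpha b_1)(a_2^\alpha+\alpha b_2)\\
&\le e^{(\alpha-1)(\epsilon_1+\epsilon_2)}.
\end{aligned}$$

These steps use (4), then $a_i\ge1$ and $b_i\ge0$, and then the choice of $a_i,b_i$. This is condition (5) for $(A,B)$. ∎

*Remark.* If one sets $f=+\infty$ on the negative axis, as in [10], then (5) holds with $\|\max(g,0)\|_Q$ in place of $\|g\|_Q$. Make this replacement throughout, including in the admissibility condition, and take $k=u+\mathbb E_{P_2}[v]$. The same proof applies, and only the upper bound on $k$ is needed.

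*Proof (of Theorem 2).* Neighbors agree on one of the two parts, so by symmetry assume $P_1=Q_1$. Let $h=u+v\in\mathcal H$ be admissible, and put $c=\mathbb E_{P_1}[u]$. Then

$$\mathbb E_P[h]-\mathbb E_Q[f^*(h)]\le\mathbb E_{P_2}[c+v]-\mathbb E_{Q_2}[f^*(c+v)]\le\mathcal D_f^{\mathcal H_2}(P_2,Q_2).$$

The first step is Jensen's inequality in the first coordinate, and the second uses $c+v\in\mathcal H_2$. Since $\Gamma$ is a nondecreasing function of the corresponding $f$-divergence, $\Gamma^{\mathcal H}(P,Q)\le\epsilon_2$. ∎

## B Mechanisms

*Proof (of Theorem 3).* Let $P,Q$ be the output distributions on neighbors $x,x'$, and let $g$ be affine. Under $Q$, the value of $g$ has the form $c+w^\top Z$. With $m=\|w\|_\infty$,

$$\mathbb E_P[g]=c+\epsilon\,\frac{w^\top T(x-x')}{\|T\|_1}\le c+\epsilon m,\qquad \|g\|_Q^\beta\ge\mathbb E|c+mZ_1|^\beta.$$

The second bound is Jensen's inequality, conditioned on a coordinate $Z_j$ with $|w_j|=m$. Recall that $Z_1$ is symmetric, with $\mathbb E|Z_1|=1$ and $\mathbb E[Z_1^2]=2$.

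By symmetry, $\mathbb E|c+mZ_1|=\mathbb E\max(|c|,m|Z_1|)\ge\max(|c|,m)$. Hence $\mathbb E_P[g]\le(1+\epsilon)\|g\|_Q$, and (4) bounds the left side of (5) by $(1+\epsilon)^\alpha$.

If $\alpha\le2$, then $\beta\ge2$, so $\|g\|_Q^\beta\ge(c^2+2m^2)^{\beta/2}\ge|c|^\beta+m^\beta$. Applying (4) with $(a,r)=(1,|c|)$ and with $(a,r)=(\epsilon,m)$ bounds the left side of (5) by $1+\epsilon^\alpha$.

For the lower bound, take $x=x'+1$ and $g(y)=1+\epsilon^2(y-x')/2$. Then $\mathbb E_P[g]=\mathbb E_Q[g^2]=1+\epsilon^2/2$. Now $\beta\le2$, so

$$\|g\|_Q^\beta\le(1+\epsilon^2/2)^{\beta/2}\le1+\beta\epsilon^2/4.$$

Since $(\alpha-1)\beta=\alpha$, the left side of (5) is at least $1+\alpha\epsilon^2/4$. ∎

## C Generalization

*Proof (of Theorem 4).* We use the standard exchange argument [6, 7]. Let $x'\sim\mu$ be independent of $S$, and let $S^i$ be $S$ with $x_i$ replaced by $x'$. The pairs $(S,x')$ and $(S^i,x_i)$ have the same law, so the expected gap equals

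$$\frac1n\sum_{i=1}^n\mathbb E_{S,x'}\Big[\mathbb E_{M(S)}[h_{x_i}]-\mathbb E_{M(S^i)}[h_{x_i}]\Big].$$

Apply Theorem 5 with $w=1$ to $M(S)$ and $M(S^i)$, in both orders. It bounds the absolute value of each inner difference by $\sqrt{2\epsilon}$. ∎

*Proof (of Theorem 5).* The constant test $1$ shows that $\mathrm{KL}^{\mathcal H}\ge0$, so we may assume $\Delta=\mathbb E_P[h]-\mathbb E_Q[h]>0$. Put $t=\Delta/w^2$, which lies in $[0,1]$ because $\Delta\le w$ and $w\ge1$. The function $z=t(h-1)$ takes values in $[-tw,0]$, and $1+z=(1-t)+th\in\mathcal H$. Hence

$$\mathrm{KL}^{\mathcal H}(P,Q)\ \ge\ 1+\mathbb E_P[z]-\mathbb E_Q[e^z]\ \ge\ t\Delta-\frac{t^2w^2}2\ =\ \frac{\Delta^2}{2w^2}.$$

The first step is (2) at $1+z$, and the second uses $e^z\le1+z+z^2/2$ for $z\le0$. For the last assertion, apply this to $h$ and $-h$ with $w=2$. ∎

**Containing the tests $h_x$ is not enough.** Let $\mu$ be uniform on $\{0,1\}$, and let $n=1$. Let $M$ return the query that equals $1/e$ at $x_1$ and $0$ at the other point, and let $\mathcal Q$ consist of the two possible outputs. Each member $h$ of $\mathcal H=\{h_0,h_1\}$ takes values in $[0,1/e]$, so

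$$\mathbb E_P[h]\le 1/e\le\mathbb E_Q[e^{h-1}]\qquad\text{for all }P,Q.$$

Thus $M$ is $(\mathcal H,\mathrm{KL})$-private with parameter $0$, yet its expected gap is $1/(2e)$.
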